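\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cC}{\mathcal C}
\newcommand{\bK}{\mathbf K}
\newcommand{\id}{\operatorname{id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\MS}{\mathsf MS}
\newcommand{\TO}{\overline{\mathsf{TO}}}
\newcommand{\EnTO}{\mathsf{EnTO}}
\newcommand{\Gibbs}{\mathsf{Gibbs}}
\newcommand{\MGibbs}{\mathsf{MGibbs}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Majorisation without Jumps: Markovian Reachability for\\
Thermal Operations and Convex Semialgebraic Semigroups}
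\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A compact convex semigroup of linear maps in finite dimensions induces a majorisation, and so does its
Markovian part, the closed Lie semigroup generated by its Lie wedge. We ask whether the second
relation can be read off from the first. For semialgebraic semigroups it can: a transition is
Markovian exactly when it splits into allowed transitions that each move the state arbitrarily little.
Moreover, any number of steps of size $\varepsilon$ can be replaced by a Markovian evolution of
duration at most $1/\varepsilon$ with error $O(\varepsilon^\alpha)$, where $\alpha>0$ depends on the
semigroup. For general compact convex semigroups, even of quantum maps, the criterion fails.

We then treat thermal operations (up to closure), enhanced thermal operations, and Gibbs-preserving
maps. For every finite-dimensional Hamiltonian and every positive temperature, a transition is
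Markovian if and only if its end points are joined by a continuous monotone curve of states. This
extends continuous thermomajorisation from populations to states with arbitrary coherence.
As an application, Markovian Gibbs-preserving maps achieve all thermomajorisation transitions between
diagonal states if and only if at most one Gibbs weight is smaller than the largest.
\end{abstract}

\section{Introduction}

The resource theory of thermodynamics compares the two ends of a process, whereas control theory
follows the state in time. Vom Ende, Malvetti, Dirr, and Schulte-Herbr\"uggen \cite{EMDS} describe both
in one language. A semigroup $S$ of allowed maps defines a majorisation, $y\prec x$ if $y\in Sx$. Its
Lie wedge generates a closed Lie semigroup $\MS\subseteq S$, whose orbits are the closures of the
reachable sets of a bilinear control system. In this way they define the Markovian parts
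$\mathsf{MTO}$, $\mathsf{MEnTO}$, $\MGibbs$ of the thermal operations, the enhanced thermal
operations, and the Gibbs-preserving maps. We use the word ``Markovian'' in this sense, closure included.

This construction passes through the generators, which can be hard to find. For thermal operations
they are the subject of a conjecture in \cite{EMDS} and of recent work by Luo et al.~\cite{Luo}.
Here we ask whether they are needed at all:
\begin{quote}
\emph{Can one tell which transitions are Markovian by looking only at the relation $\prec$
and at distances between states?}
\end{quote}
Two known results suggest what the answer should be.
\begin{itemize}
\item[(1)] Lostaglio and Korzekwa \cite{LK22} proved that Markovian enhanced thermal operations
take one vector of \emph{populations} to another if and only if the two are joined by a continuous curve
that decreases in thermomajorisation. (For related orders on probability vectors see \cite{Gorban}.)
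Later work uses this criterion for populations, too \cite{Recall,Lautenbacher}.
\item[(2)] No such curve of populations leads from the excited state of a qubit to its ground state,
since it would have to cross the Gibbs state. Yet Markovian Gibbs-preserving maps achieve this transition
by going around the Gibbs state through coherent states \cite{KL21}.
\end{itemize}
Thus one may guess that memory is needed precisely when the state has to jump. Beyond populations
there are two obstacles to proving this. A small step of the state need not come from a map near the
identity, so the theory of infinitesimal divisibility \cite{WC08} does not apply. Also, a monotone curve
may have infinite length, so that errors of higher order in the step size can add up. We will see that
the second obstacle makes the guess false for some convex semigroups. We prove it for all semialgebraic ones
and for all three thermodynamic semigroups above. To our knowledge, no criterion of this kind was
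available for states with coherence.

\bigskip\noindent
{\bf Structure and Main Results.}
Sec.~\ref{sec:setting} fixes the setting of compact convex semigroups in finite dimensions, and defines the
\emph{tame} ones, which include all semialgebraic ones.

In Sec.~\ref{sec:main} we prove for tame semigroups that a transition is Markovian if and only if it can be
made in arbitrarily small steps, and that the continuous monotone curves are the uniform limits of
Markovian trajectories (Thm.~\ref{thm:main}). For semialgebraic semigroups we add a power-law
bound on error and duration (Thm.~\ref{thm:rate}). Both results apply to CP-divisible evolutions, invertible or not
(Cor.~\ref{cor:cp}). Tameness cannot be dropped (Thm.~\ref{thm:whitney}).

Sec.~\ref{sec:thermo} shows that the three thermodynamic semigroups are tame at every positive temperature, and
extends (1) to all states (Thm.~\ref{thm:thermo}). We then determine the Gibbs states for which coherence
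can replace memory in all transitions between diagonal states, as it does in (2) (Thm.~\ref{thm:class}).
Two longer proofs are deferred to the appendices.

\section{Setting: Convex Semigroups and Their Markovian Parts}\label{sec:setting}

Let $\cZ$ be a real vector space of dimension $m<\infty$, and let $S$ be a compact convex semigroup of
linear maps on $\cZ$ with $\id\in S$. The relation $y\prec x:\Leftrightarrow y\in Sx$ is a closed preorder.
The \emph{$S$-class} of $x$ is the compact set $[x]_S:=\{y: y\prec x\prec y\}$. As in \cite{EMDS},
\[
\mathsf L(S):=\{L: e^{tL}\in S\text{ for all }t\ge0\},\qquad
\MS:=\overline{\langle\exp\mathsf L(S)\rangle}_{\rm SG},
\]
where $\langle\,\cdot\,\rangle_{\rm SG}$ is the generated semigroup. A curve $z$ is \emph{monotone} if
$z(s')\prec z(s)$ whenever $s\le s'$. An \emph{$\varepsilon$-chain} from $x$ to $y$ is a sequence
\[
x=z_0\succ z_1\succ\dots\succ z_N=y,\qquad \|z_i-z_{i-1}\|\le\varepsilon,
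\]
of any finite length.

We call $S$ \emph{tame} if there is a semialgebraic compact convex semigroup $S'\supseteq S$ such that every
connected subset of an $S'$-class lies in a single $S$-class. If $S$ is itself semialgebraic we take $S'=S$.
We always use a norm in which $S$ consists of contractions. In the tame case we choose it semialgebraic and
contractive for $S'$ as well. One choice is $\|z\|=\max_{A\in S'}|Az|$ with $|\cdot|$ Euclidean;
for quantum maps the trace norm will do.

We use the following standard facts \cite{BCR,vdD}. First-order definitions from semialgebraic data give
semialgebraic sets, and choices depending on parameters can be made semialgebraically. Taking closures
preserves dimension. A semialgebraic set has finitely many components, each connected by semialgebraic paths.
Outside a subset of smaller dimension it is a $C^1$-manifold, on which any given semialgebraic map is $C^1$.
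Semialgebraic functions of one variable have Puiseux expansions at $0^+$.

\paragraph*{Imitating One Small Step.}
Let $\cC_z$ be the closure of the convex cone $\R_+(Sz-z)$, and set
\[
\Omega(z,h):=\max_{v\in\cC_z,\ \|v\|\le h}\ \ \min_{A\in S,\ 0\le t\le1}
\Big(\|v-t(A-\id)z\|+2t^2\|z\|\Big).
\]

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(i)] $\mathsf L(S)$ is the closure of $\R_+(S-\id)$. Hence $\MS$ is the closure of the set of products
\begin{equation}\label{eq:product}
\Phi=e^{t_N(A_N-\id)}\cdots e^{t_1(A_1-\id)},\qquad A_i\in S,\quad t_i\ge0.
\end{equation}
\item[(ii)] For each fixed $z$ one has $\Omega(z,h)=o(h)$ as $h\to0$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) (cf.~the proof of \cite[Cor.~1]{EMDS}): For $A\in S$ the map $e^{t(A-\id)}=e^{-t}\sum_kt^kA^k/k!$ is in $S$, and
$\mathsf L(S)$ is closed. Conversely, $L=\lim_{t\to0^+}(e^{tL}-\id)/t$.

(ii): We may assume $\cC_z\ne\{0\}$. Given $\delta>0$, choose finitely many vectors $\mu_i(A_i-\id)z$, with
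$0<\mu_i\le\mu$, such that each unit vector of $\cC_z$ is within $\delta$ of one of them. Taking $t=\mu_i\|v\|$ gives
$\Omega(z,h)\le\delta h+2\mu^2h^2\|z\|$ for $h\le1/\mu$.
\end{proof}

We call $\sum_it_i$ the \emph{duration} of the product \eqref{eq:product}. A \emph{Markovian trajectory} is a
solution of $\dot z=L(t)z$ with piecewise constant $L(t)\in\R_+(S-\id)$.

Let $O\subseteq\cZ$ be open and $\kappa\ge0$. A function $f:O\to\R$ is \emph{$\kappa$-Lyapunov} if it is $1$-Lipschitz and
$f(e^{t(A-\id)}z)\le f(z)+\kappa t$ whenever $A\in S$ and the \emph{arc} $\{e^{s(A-\id)}z:0\le s\le t\}$ lies in $O$.
For instance, $\dist(\cdot,Sx)$ and $\dist(\cdot,\MS x)$ are $0$-Lyapunov on $\cZ$. Taylor's formula gives
$\|e^{t(A-\id)}z-z-t(A-\id)z\|\le2t^2\|z\|$, and therefore
\begin{equation}\label{eq:step}
f(z+v)\le f(z)+\Omega(z,\|v\|)+\kappa\qquad(v\in\cC_z).
\end{equation}
If $O=\cZ$ this holds for all $v\in\cC_z$. In general it holds for $v$ small enough, depending on $z$, because
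the arc used stays within distance $2t\|z\|\le(2\|z\|\,\Omega(z,\|v\|))^{1/2}$ of $z$.

\begin{lemma}\label{lem:smooth}
Let $f$ be $0$-Lyapunov on $O$.
\begin{itemize}
\item[(i)] Let $z$ be a continuous curve in $O$ such that $\dot z(s)$ exists and lies in $\cC_{z(s)}$ for all but
finitely many $s$. Then $f\circ z$ is non-increasing, and $z$ is monotone.
\item[(ii)] $f$ is constant on each connected semialgebraic subset of $O$ that lies in one $S$-class.
\end{itemize}
\end{lemma}
\begin{proof}
(i): By \eqref{eq:step} and Lem.~\ref{lem:basic}, the upper right Dini derivative of the continuous function $f\circ z$
is at most $0$, with finitely many exceptions. For monotonicity apply this to $\dist(\cdot,Sz(s_0))$.
(ii): Join two points by a semialgebraic path in the subset, and apply (i) in both directions.
\end{proof}

\section{Small Steps, Continuous Curves, and Markovianity}\label{sec:main}

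Lem.~\ref{lem:smooth} handles piecewise differentiable curves for every $S$. For tame semigroups
differentiability is not needed.

\begin{thm}\label{thm:main}
Let $S$ be tame.
\begin{itemize}
\item[(a)] $y\in\MS x$ if and only if for every $\varepsilon>0$ there is an $\varepsilon$-chain from $x$ to $y$.
\item[(b)] A continuous curve $z:[0,1]\to\cZ$ is monotone if and only if it is a uniform limit of Markovian
trajectories starting at $z(0)$.
\end{itemize}
\end{thm}

We will show that a Lyapunov function can increase along a totally ordered set only through a null set
of values, much as in Sard's theorem. Small steps would force it through a whole interval.

\paragraph*{Pointed and Reversible Points.}
Let $S$ be semialgebraic, let $Y\subseteq\cZ$ be compact and semialgebraic, and let $\lambda$ be a linear functional.
For $z\in Y$ and $r\in(0,1]$ consider two properties, both of which become weaker as $r$ decreases.
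\begin{itemize}
\item[$(P_r)$] There is a linear functional $\ell$ with $\|\ell\|\le1/r$ such that $\ell(z'-z)\ge\|z'-z\|$ for all
$z'\in Y$ with $\|z'-z\|\le r$ and $\dist(z',Sz)\le\|z'-z\|^2$.
\item[$(R_r)$] For every $h\in(0,r]$ there is $z'\in Y\cap[z]_S$ with $\|z'-z\|\le h$ and $\lambda(z')\le\lambda(z)-rh$.
\end{itemize}
In the first case the length of a step is paid for by an increase of $\ell$. In the second case one can lower
$\lambda$ without leaving the class of $z$.

Fix a lattice $\Lambda$ of functionals such that every functional is within distance $1$ of $\Lambda$. If $\ell$ is as in
$(P_r)$, a point of $\Lambda$ nearest to $2\ell$ satisfies the same inequality. So we may take
$\ell\in\Lambda$ at the price of the weaker bound $\|\ell\|\le3/r$.

\begin{lemma}\label{lem:dichotomy}
If $k:=\dim Y\ge1$, then $\lambda$ can be chosen such that the points of $Y$ which satisfy neither $(P_r)$ nor
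$(R_r)$ for any $r$ form a semialgebraic set of dimension less than $k$.
\end{lemma}
\begin{proof}
We may discard sets of dimension less than $k$. So consider a semialgebraic $C^1$-manifold $M$ of dimension $k$ which
is open in $Y$. The subspace $\mathcal E_z:=T_zM\cap\cC_z\cap(-\cC_z)$ depends semialgebraically on $z\in M$.

If $\mathcal E_z=\{0\}$, the closed convex cone $T_zM\cap\cC_z$ contains no line, so some functional $\ell$ is at least $2$
on its unit vectors. Suppose that $(P_r)$ fails with this $\ell$ for all small $r$. Then there are $z_j\to z$ in $Y$ with
\[
h_j:=\|z_j-z\|>0,\qquad \dist(z_j,Sz)\le h_j^2,\qquad \ell(z_j-z)<h_j.
\]
Any limit point $v$ of $(z_j-z)/h_j$ is a unit vector in $T_zM\cap\cC_z$ with $\ell(v)\le1$, a contradiction.

On the remaining set $M_1$ choose $v(z)\in\mathcal E_z\setminus\{0\}$ semialgebraically. We may assume that $M_1$ is open
in $M$ and that $v$ is continuous. The set of pairs $(z,\lambda)$ with $\lambda(v(z))=0$ has dimension at most $k+m-1$,
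so its fibre over some $\lambda$ has dimension less than $k$. Fix this $\lambda$ and discard that fibre.
By Peano's theorem, an integral curve of $v$ in $M_1$ passes through each remaining point $z$.
Lem.~\ref{lem:smooth}(i) applies to this curve and to its reverse, so it lies in $[z]_S$. In one of its two directions
$\lambda$ has negative derivative at $z$, which gives $(R_r)$ for small $r$.
\end{proof}

\paragraph*{A Sard-Type Property.}
The next proof uses the classical device of splitting a set with a one-sided cone condition into countably many
rectifiable pieces \cite[Ch.~IX]{Saks}. For a related use of tameness to bound lengths of curves see \cite{DD}.

\begin{proposition}\label{prop:sard}
Let $S$ be tame, $Y$ compact and semialgebraic, and $f$ a $0$-Lyapunov function on an open set containing $Y$.
Let $I\subseteq\R$, and let $(z_c)_{c\in I}$ be points of $Y$ with $f(z_c)=c$ and $z_{c'}\prec z_c$ for $c<c'$.
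Then $I$ has Lebesgue measure zero.
\end{proposition}
\begin{proof}
We use induction on $k=\dim Y$. If $Y$ is finite, so is $I$. For $k\ge1$ apply Lem.~\ref{lem:dichotomy} to $S'$.

The component of $z_c$ in $Y\cap[z_c]_{S'}$ is compact, semialgebraic, and open in $Y\cap[z_c]_{S'}$. By tameness it lies in
one $S$-class, so $f$ is constant on it by Lem.~\ref{lem:smooth}(ii). Replace $z_c$ by a minimiser of $\lambda$ on this
component. The hypotheses are preserved, and now no $z_c$ satisfies any $(R_r)$ for $S'$. The points which satisfy no
$(P_r)$ either lie in a compact semialgebraic subset of $Y$ of smaller dimension. Their indices form a null set by induction.

Sort the other points according to a valid $r\in\{1,\frac12,\frac13,\dots\}$, a valid $\ell\in\Lambda$, and the cell containing
them in a finite partition of $Y$ into sets of diameter at most $r$. This gives countably many index sets $J$, on each of which
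\begin{equation}\label{eq:length}
\|z_{c'}-z_c\|\le\ell(z_{c'})-\ell(z_c)\qquad(c<c').
\end{equation}
Fix $J$ and $\delta>0$. Let $J_j$ consist of those $c\in J$ for which $c'-c\le\delta\|z_{c'}-z_c\|$ whenever
$c<c'\in J$ and $\|z_{c'}-z_c\|\le1/j$. By \eqref{eq:step} and Lem.~\ref{lem:basic}(ii), the sets $J_j$ increase to $J$.
Cover $\ell(Y)$ by at most $Cj$ intervals of length $1/j$, where $C$ depends only on $\ell$ and $Y$. By \eqref{eq:length},
the $c\in J_j$ with $\ell(z_c)$ in a given interval form a set of diameter at most $\delta/j$. Thus $J_j$ has outer measure
at most $C\delta$. Lebesgue outer measure is continuous from below, so the same bound holds for $J$. Let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Let $Y$ and $f$ be as in Prop.~\ref{prop:sard}. We first show:
\begin{equation}\label{eq:claim}
\text{if $Y$ contains a $\tfrac1j$-chain from $x$ to $y$ for every $j$, then }f(y)\le f(x).
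\end{equation}
Suppose that $I:=(f(x),f(y))$ is not empty. For $c\in I$ let $z_c^j$ be the first point of the $j$-th chain at which $f\ge c$.
Then $c\le f(z_c^j)\le c+1/j$, and $z_{c'}^j\prec z_c^j$ for $c<c'$. The limits $z_c$ along one fixed free ultrafilter on
$\mathbb N$ contradict Prop.~\ref{prop:sard}.

(a): If the chains exist, apply \eqref{eq:claim} to $f=\dist(\cdot,\MS x)$ and the ball $Y$ of radius $\|x\|$ about $0$.
Conversely, let $y=\lim_jy_j$, where the $y_j$ are end points of Markovian trajectories from $x$. Sampling these
gives $\varepsilon$-chains from $x$ to $y_j$. In a shortest such chain, non-consecutive points are more than $\varepsilon$ apart.
Its length is thus bounded in terms of $\varepsilon$ and $Y$. A subsequence of these chains converges to an $\varepsilon$-chain
from $x$ to $y$.

(b): Limits of Markovian trajectories are monotone because $\prec$ is closed. Conversely, let $z$ be monotone and $\delta>0$.
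Choose $0=s_0<\dots<s_N=1$ such that $z([s_{i-1},s_i])$ lies in the closed ball $Y_i$ of radius $\delta$ about $z(s_{i-1})$.
Let $O_i$ be the concentric open ball of radius $2\delta$. A \emph{broken path} in $O_i$ consists of finitely many arcs in $O_i$
and arbitrary jumps between points of $O_i$. Let $f_i(w)$ be the infimum of the total length of the jumps over all
broken paths from $z(s_{i-1})$ to $w$. This function is $0$-Lyapunov on $O_i$, so \eqref{eq:claim} gives $f_i(z(s_i))=0$.

Concatenate $N$ such broken paths, each with jumps of total length less than $\delta/N$. Now run the same generators from
$z(0)$, omitting the jumps. By contractivity, the resulting Markovian trajectory stays within $\delta$ of the broken one.
Rescale time so that its $i$-th part occupies $[s_{i-1},s_i]$. It is then uniformly within $4\delta$ of $z$.
\end{proof}

\subsection{Steps of Finite Size and Evolutions of Finite Duration}

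For semialgebraic semigroups, both the limit in the step size and the closure in $\MS$ obey a power law.

\begin{thm}\label{thm:rate}
Let $S$ be semialgebraic. There are $C,\alpha>0$ with the following property. If $\|x\|\le1$, $0<\varepsilon\le1$, and
there is an $\varepsilon$-chain from $x$ to $y$, then some product $\Phi$ of the form \eqref{eq:product} and of duration
at most $1/\varepsilon$ satisfies
\[
\|y-\Phi x\|\le C\varepsilon^\alpha .
\]
In particular, for $\tau\ge1$ every $y\in\MS x$ is within $C\tau^{-\alpha}$ of a point reached in duration at most $\tau$.
\end{thm}
\noindent The proof is in App.~A. Note that the bound does not depend on the number of steps.

Letting $S$ act on linear maps by left multiplication turns these results into statements about maps.
Recall that a family of quantum maps $(\Phi_s)$ with $\Phi_0=\id$ is \emph{CP-divisible} if
$\Phi_{s'}=\Psi_{s',s}\Phi_s$ for all $s\le s'$, with quantum maps $\Psi_{s',s}$.

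\begin{corollary}\label{cor:cp}
Every continuous CP-divisible family $(\Phi_s)_{s\in[0,1]}$ on $\C^{n\times n}$ is a uniform limit of solutions of
\textsc{gksl}-equations with piecewise constant generators. Moreover, for $\tau\ge1$ every Markovian quantum map is within
$C\tau^{-\alpha}$ of a product \eqref{eq:product} of duration at most $\tau$, where the $A_i$ are quantum maps and
$C,\alpha>0$ depend only on $n$.
\end{corollary}
\begin{proof}
The quantum maps form a semialgebraic compact convex semigroup, whose Lie wedge consists of the \textsc{gksl}-generators.
CP-divisibility is monotonicity for left multiplication. Apply Thms.~\ref{thm:main}(b) and \ref{thm:rate}.
\end{proof}

Wolf and Cirac \cite[Thm.~16]{WC08} approximate by \textsc{gksl}-evolutions when the factors are close to the identity.
This is automatic for invertible $\Phi_s$, but not for singular ones, whose divisibility is studied in \cite{CRS}.
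Cor.~\ref{cor:cp} needs no assumption on the size or the regularity of the $\Psi_{s',s}$.

\subsection{Convexity Alone Is Not Enough}

Frequent projections drag a vector along a smooth curve almost without loss \cite{AV}. Along a sufficiently rough
curve this fails. We use Whitney's theorem \cite{Whitney} that there is a $C^2$-function on $\R^3$ which is not
constant on some arc of its critical points.

\begin{thm}\label{thm:whitney}
There are a compact convex semigroup $S$ on $\R^4$ and a continuous monotone curve from $x$ to $y$ with $y\notin\MS x$.
The same happens for a compact convex semigroup of quantum maps on a five-level system and a curve of pure states.
\end{thm}
\begin{proof}
Let $Q$ be a closed cap of angular radius $\pi/4$ in the Euclidean unit sphere of $\R^4$. Inner products of points of $Q$
lie in $[0,1]$. After scaling and central projection, Whitney's example becomes a $C^2$-function $g$ near $Q$ and a curve
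$\Gamma\subseteq Q$ of critical points, with $g(x)<g(y)$ for some $x,y\in\Gamma$. Choose $G>0$ such that
$|\nabla g(w)|\le G|w-u|$ for $w\in Q$, $u\in\Gamma$. The set
\[
S:=\conv\big(\{0,\id\}\cup\{uv^\top:u,v\in\Gamma\}\big)
\]
is a compact convex semigroup, and it preserves the convex cone $\R_+Q$. All points of $\Gamma$ lie in one class,
so $\Gamma$ provides a continuous monotone curve from $x$ to $y$.

Put $\nu(z):=|z|\exp\big(g(z/|z|)/(2G)\big)$. For $w\in Q$ and $u\in\Gamma$, since $\nabla g(w)\perp w$,
\[
d\nu_w(u)=\nu(w)\Big(\langle w,u\rangle+\frac{\langle\nabla g(w),u-w\rangle}{2G}\Big)
\le\nu(w)\Big(\langle w,u\rangle+\frac{|u-w|^2}2\Big)=\nu(w).
\]
Hence $d\nu_w\big((uv^\top-\id)w\big)=\langle v,w\rangle\,d\nu_w(u)-\nu(w)\le0$. By homogeneity and by linearity in the
generator, $\nu$ does not increase along any Markovian trajectory from $x$. As $\nu(y)>\nu(x)$, we get $y\notin\MS x$.

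For the second claim, consider the quantum maps $\Phi$ on $\C e_0\oplus\C^4$ which fix $\proj{e_0}$ and satisfy
$\Phi(|z\rangle\langle e_0|)=|Az\rangle\langle e_0|$ for some $A\in S$ and all $z\in\C^4$. They form a compact convex semigroup.
The map $\Phi\mapsto A$ is affine and multiplicative, so it sends Markovian elements into $\MS$.
Each $\Phi$ has $1\oplus A$ as one Kraus operator, with the others annihilating $e_0$. Write $\psi_u:=(e_0+u)/\sqrt2$.
If $\Phi$ takes the pure state $\psi_x$ to $\psi_y$, then $Ax=y$, so $\Phi$ is not Markovian. On the other hand, let
$u,v\in\Gamma$ and let $v_1,v_2,v_3$ be an orthonormal basis of $v^\perp$. The Kraus operators $1\oplus uv^\top$ and
$|e_0\rangle\langle v_j|$ take $\psi_v$ to $\psi_u$. So the states $\psi_u$, $u\in\Gamma$, form a monotone curve.
\end{proof}

\section{Application to Continuous Thermomajorisation}\label{sec:thermo}

Fix a Hamiltonian $H_0$ on $\C^n$ and a temperature $T\in(0,\infty]$, and put $\gamma:=e^{-H_0/T}/\tr e^{-H_0/T}$.
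The semigroup $\Gibbs$ consists of the quantum maps fixing $\gamma$, and $\EnTO$ of those among them which commute with
the time evolution under $H_0$. A thermal operation appends a finite bath in its Gibbs state at temperature $T$, applies
a unitary commuting with the sum of the two Hamiltonians, and traces out the bath. The closure of this set is $\TO$.
Let $\bK$ be the compact connected group of conjugations by unitaries commuting with $H_0$.
By \cite[Prop.~3, Lem.~1]{EMDS},
\[
\bK\subseteq\TO\subseteq\EnTO\subseteq\Gibbs,
\]
and the last three are compact convex semigroups. The last two are semialgebraic. We assume nothing of this kind about
$\TO$, whose definition involves baths of unbounded size.

Let $S$ be one of these three semigroups, acting entrywise on the space $\cZ$ of $p$-tuples of Hermitian matrices.
The case $p=1$ covers states, and a basis ($p=n^2$) covers maps. If $S=\Gibbs$ and $T=\infty$ we set $H_0=0$, which
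does not change $S$. Put $S':=\Gibbs$ for $T<\infty$ and $S':=\EnTO$ for $T=\infty$. Then $\bK\subseteq S\subseteq S'$ in all cases.

\begin{lemma}\label{lem:orbits}
Every $S'$-class is a finite union of $\bK$-orbits. Consequently each connected subset of an $S'$-class lies in one
$\bK$-orbit, and $S$ is tame.
\end{lemma}
\noindent The proof is in App.~B.

\begin{thm}\label{thm:thermo}
Let $S$ be $\TO$, $\EnTO$, or $\Gibbs$, for any $H_0$ on $\C^n$ and any $T\in(0,\infty]$. For $x,y\in\cZ$, in particular for
any two density matrices, the following are equivalent:
\begin{itemize}
\item[(i)] $y\in\MS x$.
\item[(ii)] For every $\varepsilon>0$ there is an $\varepsilon$-chain from $x$ to $y$.
\item[(iii)] There is a continuous monotone curve from $x$ to $y$.
\end{itemize}
Moreover, every curve as in (iii) is a uniform limit of Markovian trajectories.
\end{thm}
\begin{proof}
Clearly (iii) implies (ii). By Thm.~\ref{thm:main} and Lem.~\ref{lem:orbits}, only (i) $\Rightarrow$ (iii) remains.
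We obtain the curve by compactness, in the spirit of Koch's theorem on arcs in ordered spaces \cite{Koch}.

Let $F(z)$ be the mean width of the compact convex set $Sz$. This function is continuous. If $z'\prec z$, then
$Sz'\subseteq Sz$, so $F(z')\le F(z)$, with equality only if $z'\in[z]_S$. Take Markovian trajectories $z_j:[0,1]\to\cZ$
from $x$ with $z_j(1)\to y$. Reparametrise each over $[0,1]$ proportionally to $t+F(x)-F(z_j(t))$. Then the functions
$F\circ z_j$ have a common Lipschitz constant.

The group $\bK$ acts by isometries, so $\cZ/\bK$ is a metric space. We claim that the images of the $z_j$ in it are
equicontinuous. Otherwise there are pieces of these curves, over intervals whose lengths tend to $0$, whose images have
diameter at least some $\delta>0$. A subsequence of the pieces converges in the Hausdorff metric to a compact connected set $W$.
Any two points of $W$ are comparable, and $F$ is constant on $W$. Thus $W$ lies in one $S$-class, and by
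Lem.~\ref{lem:orbits} in one $\bK$-orbit. This contradicts $\delta>0$.

By the Arzel\`a--Ascoli theorem, a subsequence converges to a path in $\cZ/\bK$ from $\bK x$ to $\bK y$.
Every path in the orbit space of a compact Lie group action has a continuous lift \cite[Thm.~II.6.2]{Bredon}. The lift is
monotone, since $\prec$ is closed and depends only on $\bK$-orbits. As $\bK$ is connected, its ends can be joined to $x$ and $y$
within their orbits.
\end{proof}

\begin{remark}
By convex separation, a curve of states is monotone if and only if $\max_{\Phi\in S}\tr(W\Phi(\rho(s)))$ is non-increasing
for every Hermitian $W$. By Thm.~\ref{thm:thermo}, these inequalities form a complete set of entropy-production laws
for uniform limits of Markovian trajectories. For $\EnTO$ one can use the complete family of entropies in \cite{Gour} instead.
Thm.~\ref{thm:rate} applies to $\EnTO$ and $\Gibbs$; we do not claim it for $\TO$.
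\end{remark}

\subsection{Worked Example: The $\beta$-Swap without Memory}\label{sec:swap}

We recover example (2), due to Korzekwa and Lostaglio \cite{KL21}, without constructing a generator.
Let $\gamma=\operatorname{diag}(a,b)/(a+b)$ with $a>b>0$, and let $\psi_s:=(\sin s,\cos s)^\top$ for $s\in[0,\pi/2]$.
Both $\langle\psi_s,\gamma\psi_s\rangle$ and $p_s:=\langle\psi_s,\gamma^{-1}\psi_s\rangle^{-1}$ increase with $s$.
Since $p_s$ is the largest number with $p_s\proj{\psi_s}\le\gamma$, for $s<s'$ we can write
\[
\gamma=p_s\proj{\psi_s}+(1-p_s)\proj{\phi}=p_s\proj{\psi_{s'}}+(1-p_s)\,\omega
\]
with a unit vector $\phi$ and a state $\omega$. Taking expectation values in $\psi_s$ and $\psi_{s'}$ gives
$|\langle\psi_s,\phi\rangle|^2\le\langle\psi_{s'},\omega\psi_{s'}\rangle$. By Uhlmann's theorem, $\psi_{s'}$ and $\omega$
therefore have purifications with inner product $\langle\psi_s,\phi\rangle$. An isometry followed by a partial trace then
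takes $\psi_s$ to $\psi_{s'}$ and $\phi$ to $\omega$, and hence fixes $\gamma$.

So the curve $\proj{\psi_s}$ is monotone, and by Thm.~\ref{thm:thermo} some element of $\MGibbs$ takes the excited state to
the ground state. Because it fixes $\gamma$, it acts on diagonal matrices as the $\beta$-swap
\begin{equation}\label{eq:swap}
(x_1,x_2)\mapsto\big((1-\tfrac ba)x_1+x_2,\ \tfrac bax_1\big).
\end{equation}
Extending the Hamiltonians and \textsc{gksl}-terms by zero gives this action on any two levels of a diagonal state of a
larger system, with the other entries unchanged.

\subsection{When Coherence Replaces Memory}

Write $\gamma=\operatorname{diag}(d)$ with $d_1\ge\dots\ge d_n>0$ and $n\ge2$. For probability vectors,
$y\prec_dx$ means that $y=Ax$ for a stochastic matrix with $Ad=d$. This is equivalent to
$\operatorname{diag}(y)\in\Gibbs\operatorname{diag}(x)$. To test it, order the levels by decreasing $x_i/d_i$ and join the
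partial sums of the pairs $(d_i,x_i)$ to form the concave \emph{thermomajorisation curve} of $x$. Then $y\prec_dx$ if and
only if the vertices of the curve of $y$ lie on or below the curve of $x$ \cite[Prop.~4]{EMDS}.

It was shown in \cite{KL21} that all these transitions are Markovian in $\Gibbs$ if $n=2$ or if $d$ is uniform.
Thm.~\ref{thm:thermo} reduces the general case to a question of connectedness.

\begin{thm}\label{thm:class}
One has $\operatorname{diag}(y)\in\MGibbs\operatorname{diag}(x)$ for all probability vectors $y\prec_dx$ if and only if
$d_1=\dots=d_{n-1}$.
\end{thm}
\begin{proof}
``Only if'': Assume $d_1>d_{n-1}$ and put $w:=d_{n-1}+d_n$. Consider the states
\[
\rho_1:=\operatorname{diag}(1,0,\dots,0),\qquad\rho_2:=\operatorname{diag}(0,\dots,0,d_{n-1},d_n)/w .
\]
Let $\Pi_\rho$ be the support projection of $\rho$ and $\mu(\rho):=\tr(\gamma\Pi_\rho)$. No $\Phi\in\Gibbs$ decreases $\mu$,
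because its adjoint satisfies $\Phi^*(\Pi_{\Phi(\rho)})\ge\Pi_\rho$.

First let $d_1>w$. Then $\rho_1\prec\rho_2$: prepare $\rho_1$ if the system is found in one of the last two levels, and
$(\gamma-w\rho_1)/(1-w)$ otherwise. Suppose that $\rho(s)$ is a continuous monotone curve from $\rho_2$ to $\rho_1$, and let
$s_0>0$ be the first time at which it is pure. For $s<s_0$, the projection onto two leading eigenvectors of $\rho(s)$ is
dominated by $\Pi_{\rho(s)}$. Along some sequence $s\uparrow s_0$ these projections converge to a projection of rank two which
dominates $\rho(s_0)$. Hence $\mu(\rho(s_0))\ge\sup_{s<s_0}\mu(\rho(s))\ge\mu(\rho(s_0))+d_n$, which is impossible.

Now let $d_1\le w$. Then $\rho_2\prec\rho_1$ by the analogous construction, since $d_1\rho_2\le\gamma$. Any $\rho$ with
$\rho_2\prec\rho\prec\rho_1$ satisfies $d_1\rho\le\gamma$ and $\mu(\rho)\le w$. If $\rho$ is pure, the first inequality gives
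$\tr(\gamma\rho)=d_1$. If not, the second inequality and eigenvalue interlacing show that $\rho$ has rank two and that the
compression of $\gamma$ to its support has eigenvalues $d_{n-1},d_n$. Then $\tr(\gamma\rho)\le d_{n-1}$. So
$\tr(\gamma\rho)$ omits the interval $(d_{n-1},d_1)$, and no continuous monotone curve leads from $\rho_1$ to $\rho_2$.

In both cases Thm.~\ref{thm:thermo} shows that the transition is not Markovian.

``If'': Let $d=(a,\dots,a,b)$ and $y\prec_dx$. If one ordering of the levels works for both $x$ and $y$, the segment from
$x$ to $y$ is monotone, because the curves interpolate linearly. Permutations of levels of equal weight belong to $\bK$.
This settles $a=b$. For $a>b$ it remains to move the level of weight $b$ from its position $j$ in the ordering for $x$ to
its position $l$ in the ordering for $y$, while keeping $y\prec_dx$.

The vertices of the curve of $y$ have abscissae $0,a,\dots,(l-1)a$ and $(l-1)a+b,\dots,(n-1)a+b$. Apply \eqref{eq:swap} to
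the level of weight $b$ and a neighbour in the ordering for $x$. The former takes over the slope $x_i/d_i$ of the latter,
whose new slope lies between the two old ones. So the two levels exchange positions. The move from $j$ to $j-1$ changes the
curve of $x$ only over $\big((j-2)a+b,(j-1)a+b\big)$, which contains none of the above abscissae if $l<j$. The move from $j$ to
$j+1$ changes it only over $\big((j-1)a,ja\big)$, which contains none of them if $l>j$. Thus $|j-l|$ swaps suffice, and each
is Markovian by Sec.~\ref{sec:swap}.
\end{proof}

\section{Conclusions}

For tame compact convex semigroups in finite dimensions, the transitions that need memory are exactly those that
cannot be made in arbitrarily small steps. This covers thermal operations, enhanced thermal operations, and
Gibbs-preserving maps at positive temperature. For these, continuous thermomajorisation describes the Markovian orbits of
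all states, with no description of the Lie wedge required. In the semialgebraic case the criterion is stable: small jumps
gain at most a power of their size. The example built from Whitney's arc shows that neither statement follows from
convexity alone.

\section{Outlook}

Our proof gives no explicit value for the exponent $\alpha$, and it would be useful to know how it depends on the
dimension for quantum maps. We also do not know whether a power law holds for $\TO$. Finally, for populations
the existence of a monotone curve can be checked in finitely many steps \cite{LK22}, whereas Thm.~\ref{thm:thermo} is not
such a finite test. A natural next step is to determine all diagonal states reachable from a diagonal qutrit state
under $\MGibbs$.

\section*{Appendix A: Proof of Theorem~\ref{thm:rate}}

We replace the null set of Prop.~\ref{prop:sard} by a count of separated values, as in Yomdin's quantitative version of
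Sard's theorem \cite{Yomdin}.

\begin{proposition}\label{prop:count}
Let $S$ be semialgebraic, and let $Y$ be compact and semialgebraic. There are $\theta\in(0,1)$, $q\ge1$, and $\eta_0>0$
such that the following holds for $0<\eta\le\eta_0$. If $f$ is $\kappa$-Lyapunov on $\cZ$ with $\kappa\le\eta^q$, and
$z_1,\dots,z_N\in Y$ satisfy
\begin{equation}\label{eq:sep}
f(z_j)-f(z_i)\ge\eta,\qquad\dist(z_j,Sz_i)\le\eta^3\qquad(i<j),
\end{equation}
then $N\le\eta^{-\theta}$.
\end{proposition}
\begin{proof}
We use induction on $k=\dim Y$. The $z_i$ are distinct, so the claim is clear for finite $Y$. Let $k\ge1$ and take
$\lambda$ from Lem.~\ref{lem:dichotomy}. All constants and smallness conditions below depend only on $S$, $Y$, and the norm.

\emph{Choice of exponents.} The function $\Omega$ is semialgebraic. Hence, near $h=0$, each function $\Omega(z,\cdot)$ satisfies a
non-trivial polynomial equation of degree at most $D$, with $D$ independent of $z$. Either it vanishes near $0$, or its leading
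Puiseux exponent has denominator at most $D$. By Lem.~\ref{lem:basic}(ii), that exponent is at least $1+1/D$. Put $a:=1/(2D)$.
Call $z\in Y$ \emph{$r$-good} if it satisfies $(P_r)$ or $(R_r)$, and in addition
\[
\Omega(z,h)\le h^{1+a}\qquad(0\le h\le r).
\]
The supremum of the $r$ for which $z$ is $r$-good (zero if there is none) is a semialgebraic function of $z$. By
Lem.~\ref{lem:dichotomy}, it is positive and continuous outside a non-empty compact semialgebraic set $Y'\subseteq Y$ of
dimension less than $k$. By compactness, the supremum of $\dist(z,Y')$ over all $z$ that are not $r$-good tends to $0$ with $r$.
Being semialgebraic in $r$, it is at most $r^b$ for some $b\in(0,1]$ and all small $r$.

Let $\theta',q'$ be the exponents for $Y'$. Choose $c\in(0,1)$ with $2mc+1/(1+a)<1$, and set
\[
r:=\eta^c,\qquad h:=\eta^{3/a},\qquad\xi:=\eta^{bc/4},\qquad q:=\max\{q',\,3(1+a)/a\}.
\]
Then $h\le\eta^3\le r$, $\kappa\le h^{1+a}$, and $\eta\le r^b=\xi^4$.

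\emph{Step 1: reversible points.} As long as $z_i$ is $r$-good and satisfies $(R_r)$, replace it by a point provided by $(R_r)$
for this $h$. Each move lowers $\lambda$ by at least $rh$, so there are $O(1/(rh))$ moves. If both ends of a move are
$r$-good, \eqref{eq:step} applies in both directions, and $f$ changes by at most $2h^{1+a}$. The last move changes $f$ by at most $h$.
In total $f(z_i)$ changes by $O(h^a/r)+h=O(\eta^2)$, which is at most $\eta/4$ for small $\eta$.

Replacing points by members of their classes does not increase $\dist(z_j,Sz_i)$, by contractivity. So \eqref{eq:sep} now holds
with $\eta/2$ in its first inequality, and every $r$-good $z_i$ satisfies $(P_r)$.

\emph{Step 2: pointed points.} Sort the $r$-good points by a valid $\ell\in\Lambda$ with $\|\ell\|\le3/r$, and by their cell in a
partition of $Y$ into $O(r^{-m})$ sets of diameter at most $r/2$. This gives $O(r^{-2m})$ groups. Let $z,z'$ be consecutive
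points of a group and $u:=\|z'-z\|$. Then $\eta/2\le u\le r/2$, so $\dist(z',Sz)\le\eta^3\le u^2$ for small $\eta$.
Hence $u\le\ell(z'-z)$, and the values of $u$ in one group add up to at most $(3/r)(r/2)=3/2$.

On the other hand, some point of $Sz$ is within $\eta^3$ of $z'$, and thus within $2u\le r$ of $z$. By \eqref{eq:step},
\[
\eta/2\le f(z')-f(z)\le\eta^3+(2u)^{1+a}+\kappa,
\]
so $(2u)^{1+a}\ge\eta/4$. Each group therefore has $O(\eta^{-1/(1+a)})$ points, and the number of $r$-good points is
$O(\eta^{-2mc-1/(1+a)})$.

\emph{Step 3: the other points.} Among these keep the first and then every $\lceil4\xi/\eta\rceil$-th. The values of $f$ at
the points kept differ by at least $2\xi$. Move each of them to a nearest point of $Y'$, at distance at most $\xi^4$.
For small $\eta$, the new points $z_i'$ satisfy
\[
f(z_j')-f(z_i')\ge2\xi-2\xi^4\ge\xi,\qquad\dist(z_j',Sz_i')\le\eta^3+2\xi^4\le\xi^3\qquad(i<j).
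\]
Also $\kappa\le\xi^{q'}$. By induction at most $\xi^{-\theta'}$ points were kept. So the number of points that are not $r$-good is
$O(\xi^{1-\theta'}/\eta)=O(\eta^{-1+bc(1-\theta')/4})$.

Any $\theta<1$ larger than both $2mc+1/(1+a)$ and $1-bc(1-\theta')/4$ now works for small $\eta$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:rate}]
Apply Prop.~\ref{prop:count} to the unit ball, which contains the chain. Put $\eta:=\varepsilon^{1/q}\ge\varepsilon$ and
$\alpha:=(1-\theta)/q$. We may assume that $\varepsilon$ is small, since otherwise $\Phi=\id$ works with a larger $C$. Define
\[
f(z):=\inf\Big(\|z-\Phi x\|+\varepsilon\sum_it_i\Big),
\]
the infimum being over all products \eqref{eq:product}. This function is $\varepsilon$-Lyapunov on $\cZ$, and $f(x)=0$.
Starting from $x$, repeatedly select the first later point of the chain at which $f$ has risen by at least $\eta$.
Each such rise is at most $\eta+\varepsilon\le2\eta$. The $N$ selected points, $x$ included, satisfy \eqref{eq:sep}, so
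$f(y)\le2\eta N\le2\varepsilon^\alpha$. Hence some product satisfies
$\|y-\Phi x\|+\varepsilon\sum_it_i\le3\varepsilon^\alpha\le1$, which gives both bounds.
The last assertion follows from Thm.~\ref{thm:main}(a) with $\varepsilon=1/\tau$.
\end{proof}

\section*{Appendix B: Proof of Lemma~\ref{lem:orbits}}

The first two steps are a version of Petz's theory of sufficiency \cite{Petz}, proved here in the form we need.
Fix a tuple $x$, and let $\Phi x=y$ and $\Psi y=x$ with $\Phi,\Psi\in S'$. The map
\[
\hat\Phi(X):=\gamma^{-1/2}\Phi(\gamma^{1/2}X\gamma^{1/2})\gamma^{-1/2}
\]
is unital, completely positive, and preserves $\tr(\gamma\,\cdot)$. By the Schwarz inequality it is a contraction for
the norm $\|\cdot\|_\gamma$ of $\langle W,X\rangle_\gamma:=\tr(\gamma W^\dagger X)$. Define $\hat\Psi$ likewise, and set
\[
\mathcal G:=\{(X,Y)\in\C^{n\times n}\times\C^{n\times n}:\hat\Phi(X)=Y,\ \hat\Psi(Y)=X\}.
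\]

\emph{Step 1: $\mathcal G$ is a unital $*$-algebra.} It is a subspace closed under adjoints. For $(X,Y)\in\mathcal G$ we have
$\hat\Phi(X^\dagger X)\ge Y^\dagger Y$ and $\hat\Psi(Y^\dagger Y)\ge X^\dagger X$. Applying $\tr(\gamma\,\cdot)$ shows that both are
equalities, and the same holds for the adjoints. So $X$ is in the multiplicative domain \cite{Choi}:
$\hat\Phi(XW)=Y\hat\Phi(W)$ and $\hat\Phi(WX)=\hat\Phi(W)Y$ for all $W$. The same applies to $Y$ and $\hat\Psi$.

\emph{Step 2: $\mathcal G$ is invariant under the joint time evolution by $H_0$.} For $T=\infty$ this follows from the
definition of $S'$. For $T<\infty$ put $\Delta X:=\gamma X\gamma^{-1}$, so that
$\langle W,\Delta X\rangle_\gamma=\tr(\gamma XW^\dagger)$. For $(X,Y)\in\mathcal G$, Step 1 gives
$\langle\hat\Phi(W),\Delta Y\rangle_\gamma=\langle W,\Delta X\rangle_\gamma$. Taking $W=\Delta X$ yields
$\|\Delta X\|_\gamma\le\|\Delta Y\|_\gamma$, and equality follows by symmetry. Therefore
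\[
\|\hat\Phi(\Delta X)-\Delta Y\|_\gamma^2\le\|\Delta X\|_\gamma^2-2\|\Delta X\|_\gamma^2+\|\Delta Y\|_\gamma^2=0,
\]
and likewise $\hat\Psi(\Delta Y)=\Delta X$. So $\mathcal G$ is invariant under $\Delta$. It is then invariant under the maps
$\Delta^{it}$, which are polynomials in $\Delta$ and make up the time evolution.

\emph{Step 3: finitely many orbits.} Let $\mathcal A$ be the unital $*$-algebra generated by all time translates of the
matrices $X_i:=\gamma^{-1/2}x_i\gamma^{-1/2}$. It depends only on $x$. By Steps 1 and 2, the restriction $\pi$ of $\hat\Phi$ to
$\mathcal A$ is a unital $*$-homomorphism that commutes with the time evolution, and
$y_i=\gamma^{1/2}\pi(X_i)\gamma^{1/2}$. All such homomorphisms $\mathcal A\to\C^{n\times n}$ form a compact set on which $\bK$ acts.
It suffices to show that its orbits are open.

Let $\pi,\pi'$ be two of them at distance less than $1$, as maps between algebras with the operator norm. Put
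\[
V:=\int\pi'(U)\pi(U)^\dagger\,dU,
\]
using the Haar probability measure on the unitary group of $\mathcal A$. Then $\|V-\mathbf 1\|<1$, so $V$ is invertible.
Invariance of the measure under translations gives $\pi'(X)V=V\pi(X)$ for $X\in\mathcal A$. Its invariance under the time
evolution gives $[V,H_0]=0$. Hence $V^\dagger V$ commutes with $\pi(\mathcal A)$ and with $H_0$. The unitary
$V(V^\dagger V)^{-1/2}$ thus commutes with $H_0$ and conjugates $\pi$ into $\pi'$. \qed

\end{document}
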